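# Optimal Inference on Arbitrary Graphs with Noisy Categorical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of hidden labels from $\{1,\dots,k\}$, $k\ge3$, on the $n$ nodes of a graph $G$. Each label is observed with error probability $q$, and each edge reports, with error probability $p$, whether its endpoints agree. Heidari, Ilyas and Rekatsinas (2019) stated a Hamming error bound for graphs of bounded treewidth. We show that it cannot hold for all labelings, and we replace it with a theorem for every graph. Let $\alpha_k$ be the number of nodes in a largest $k$-colorable induced subgraph. For constant $q<1/2$ and $p$ bounded away from $1/2$, the minimax error lies between $\Omega(\alpha_k)$ and $O\big(\alpha_k(1+\log k/\log(1/p))\big)$, and both ends are attained. A polynomial-time algorithm achieves $O(\alpha_k\log k)$ on every graph. If the degree is bounded and the label classes are locally $\lambda$-edge-connected, then $k$ minimum cuts give the optimal rate $O(p^\lambda n)$, with no dependence on $k$ or on treewidth.

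## 1 INTRODUCTION

Many prediction tasks ask for the labels of many related variables at once. In image segmentation the variables are pixels, and in data cleaning they are the cells of a table. The evidence consists of an unreliable guess for each label and unreliable comparisons between neighbors. *Statistical recovery* asks how small the *Hamming error*, the number of wrong labels, can be made.

Globerson et al. (2015) introduced the model for binary labels and found the optimal error $\Theta(p^2n)$ on square grids. Foster et al. (2018) treated trees and graphs with suitable tree decompositions. The semidefinite and spectral analyses of Bello and Honorio (2019) and Zheng and Honorio (2026) are also binary, and the latter leaves more labels to future work. Recovery results for related models with many labels assume that any pair may be queried (Mazumdar and Saha, 2017), that the clusters expand (Makarychev et al., 2015), or that the instance is close to a stable one (Lang et al., 2021).

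The closest work is Heidari et al. (2019), who formulated the categorical model. For bounded treewidth, their main theorem states an error of
$$\tilde O\big(k\log k\cdot p^{\lceil \mathrm{mincut}^*(G)/2\rceil}\cdot n\big),\tag{1}$$
where $\mathrm{mincut}^*(G)$ is the smallest local cut that splits a bag of a tree decomposition. We know of no later improvement in this model for $k\ge 3$.

**Problem and Challenges.** With three or more labels, even noiseless edges do not determine the labeling up to a permutation. A tree with $j$ disagreeing edges has $k(k-1)^j$ compatible labelings. Heidari et al. assume uniqueness informally in their Section 3, but their theorems carry no such hypothesis, and they define error as the worst case over all labelings. We show that (1) is false in that sense, so the right rate has to be identified anew.

The second challenge is computational. In a dense graph, the few edges that join a node to its own class may be hidden among many edges that falsely report agreement. Minimizing disagreements with the edges is NP-hard in general.

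**Contributions.** First, we determine the minimax error on every graph, up to a factor that is constant unless $k$ is large. For constant $q$, it is $\Theta(\alpha_k)$ whenever $k$ is fixed or $p\le k^{-\Omega(1)}$. Otherwise it is larger by at most a factor $O(1+\log k/\log(1/p))$, and some graphs require this factor.

Second, we give an algorithm with error $O(q\log(k/q)\,\alpha_k)$ on every graph, for all $p$ and $q$ bounded away from $1/2$. For fixed $k$ and $q$, it runs in near-linear time and is optimal up to a constant on every graph.

Finally, we give a condition on the labeling under which the error does vanish with $p$. If the degree is bounded and small monochromatic sets keep at least half of their boundary inside their own class, we obtain (1) without the factor $k\log k$, the hidden logarithms, or the treewidth assumption.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ edges, and let $k\ge3$. The ground truth $Y\in[k]^V$ is fixed and unknown. Put $\varphi(c,c')=1$ if $c=c'$ and $\varphi(c,c')=-1$ otherwise.

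**Noise Model and Hamming Error.** For each edge we observe $X_{uv}$, which equals $\varphi(Y_u,Y_v)$ with probability $1-p$ (a *good* edge) and its negative otherwise (a *bad* edge). For each node we observe $Z_v$, which equals $Y_v$ with probability $1-q$ and each other label with probability $q/(k-1)$. All observations are independent. The parameters are known, and
$$0\le p\le\tfrac12-\epsilon,\qquad 0<q\le\tfrac12-\epsilon,\qquad 0<\epsilon\le\tfrac14 .$$
We do not need $p<q$. The symbol $C_\epsilon$ denotes constants that depend only on $\epsilon$, and logarithms are natural.

With $\mathrm{Hd}$ denoting Hamming distance, the minimax error is
$$R(G)=\inf_{\hat Y}\ \max_{Y\in[k]^V}\ \mathbb E\,\mathrm{Hd}(\hat Y,Y).$$
Returning $Z$ shows that $R(G)\le qn$.

**Monochromatic Subgraphs.** For $\sigma\in[k]^V$, let $G_\sigma$ be the spanning subgraph formed by the edges $uv$ with $\sigma_u=\sigma_v$. Let $\alpha(\cdot)$ be the independence number, and let $\alpha_k=\alpha_k(G)$ be the largest number of nodes in a $k$-colorable induced subgraph. Then $\alpha(G)\le\alpha_k\le k\,\alpha(G)$. An independent set of $G_\sigma$ is properly colored by $\sigma$, so
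$$\alpha(G_\sigma)\le\alpha_k\qquad\text{for every }\sigma\in[k]^V.\tag{2}$$

**Statistical Recovery.** Following Globerson et al. (2015), a family of graphs *admits recovery* if there is a function $f$ with $f(p)\to0$ as $p\to0$ such that, for each small $p>0$, all sufficiently large graphs of the family have $R(G)\le f(p)n$.

## 3 APPROACH OVERVIEW

A node can be relabeled reliably once it has many neighbors known to share its label. By (2), every set much larger than $\alpha_k$ contains many monochromatic edges, under every labeling. The next lemma turns this into voting weights that are spread out and give each node the same total influence.

**Lemma 1.** *For every graph $H$ there is a symmetric nonnegative matrix $W$ with unit row sums such that $W_{uv}=0$ unless $u=v$ or $uv\in E(H)$, and*
$$\sum_{u,v}W_{uv}^2\le\alpha(H).$$

We use Lemma 1 twice in Section 5. Applied to a correlation clustering of the edges, it gives our sharpest dependence on $p$. Applied to the unknown graph $G_Y$, it shows that our efficient algorithm keeps making progress. Section 4 first treats the simpler case of bounded degree. Complete proofs are in Sections 7 and 8.

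Several tools are borrowed.

- Lemma 1 rests on the theorem of Motzkin and Straus (1965).
- Fitting the edges first and consulting the nodes afterwards is the plan of Globerson et al., Foster et al. and Heidari et al.
- Minimum cuts for denoising go back to Greig et al. (1989), and the use of one cut per label to Dahlhaus et al. (1994) and Kovtun (2003). We count connected sets by a standard percolation argument (Kesten, 1982).
- Our copies of the observations adapt the cloning of Brennan et al. (2019), with a unary encoding as in Erlingsson et al. (2014).
- Growing clusters from seeds by voting appears in Mazumdar and Saha (2017).

## 4 RECOVERY IN BOUNDED-DEGREE GRAPHS

In this section $G$ has maximum degree $\Delta\ge1$, and $0<p\le\epsilon^4/(9\Delta)$.

### 4.1 A Minimum-Cut Program for Statistical Recovery

For $S\subseteq V$, let $\mathrm{cut}^+(S)$ count the edges with $X_{uv}=1$ and exactly one endpoint in $S$. For each label $c$ define
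$$f_c(S)=w_E\,\mathrm{cut}^+(S)-w_V\sum_{v\in S}\varphi(Z_v,c),\qquad w_E=\log\frac{\epsilon^2}{2\Delta p},\quad w_V=\frac12\log\frac{1+2\epsilon}{1-2\epsilon}.$$

**Algorithm 1 (One Cut per Label).** For each $c$, find a minimizer $V_c$ of $f_c$ of smallest cardinality. Output $\hat Y_v=c$ for $v\in V_c$, and $\hat Y_v=Z_v$ for nodes in no $V_c$.

Since $w_E>0$, each $V_c$ takes one minimum-cut computation. The output is well defined by the following lemma.

**Lemma 2.** *The sets $V_1,\dots,V_k$ are pairwise disjoint.*

### 4.2 Bounds on the Hamming Error

Let $\partial S$ be the set of edges of $G_Y$ with exactly one endpoint in $S$. Call $Y$ *$(\lambda,s)$-cohesive* if $|\partial S|\ge\lambda$ for every nonempty set $S$ with $|S|<s$ that is connected in $G_Y$.

**Theorem 1.**

*(a) For every $Y$ and every node $v$, Algorithm 1 satisfies*
$$\mathbb P(\hat Y_v\ne Y_v)\le\max_S\ \big(9\Delta p/\epsilon^4\big)^{|\partial S|}\,e^{-\epsilon^2|S|},$$
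*where $S$ ranges over the sets that contain $v$ and are connected in $G_Y$.*

*(b) If $Y$ is $(\lambda,s)$-cohesive with $s\ge\lambda\epsilon^{-2}\log(1/p)$, then $\mathbb E\,\mathrm{Hd}(\hat Y,Y)\le(9\Delta p/\epsilon^4)^\lambda\, n$.*

*(c) For all integers $\lambda,s\ge1$ there are arbitrarily large graphs of maximum degree at most $3\lambda$ on which every algorithm has expected error at least $qp^\lambda n/12$ for some $(\lambda,s)$-cohesive $Y$.*

To compare with (1), let $G$ be connected, put $\lambda=\lceil\mathrm{mincut}^*(G)/2\rceil$, and let $s\le n$ be as in (b). Every nontrivial cut of $G$ splits a bag, so it has at least $\mathrm{mincut}^*(G)$ edges. Suppose that each monochromatic connected set of fewer than $s$ nodes sends at least half of its boundary edges to its own class. Then $Y$ is $(\lambda,s)$-cohesive, and the error is $O(p^{\lceil\mathrm{mincut}^*(G)/2\rceil}n)$ with a constant depending only on $\Delta$ and $\epsilon$.

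## 5 RECOVERY IN GENERAL GRAPHS

From now on, both $G$ and $Y$ are arbitrary.

### 5.1 Correlation Clustering and Weighted Voting

**Algorithm 2 (Cluster and Vote).**

1. Find $\sigma\in[k]^V$ minimizing the number of edges with $\varphi(\sigma_u,\sigma_v)\ne X_{uv}$.
2. Let $W$ be the matrix of Lemma 1 for $G_\sigma$.
3. Output $\hat Y_v\in\arg\max_c\sum_uW_{vu}\mathbf 1\{Z_u=c\}$.

Steps 1 and 2 do not look at $Z$. Step 1 may take exponential time. For a labeling $\tau$, let $d(\tau)$ count the edges with $\varphi(\tau_u,\tau_v)\neq\varphi(Y_u,Y_v)$. Put
$$L=1+\frac{\log k}{\log(1/p)},$$
with $L=1$ when $p=0$. The next bound does not depend on the number of edges.

**Lemma 3.** *The labeling $\sigma$ of Step 1 satisfies $\mathbb E\,d(\sigma)\le C_\epsilon L^2\alpha_k$.*

### 5.2 Efficient Statistical Recovery

The efficient algorithm runs in rounds numbered $t=T,T-1,\dots,1$. Its parameters are
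$$\gamma=\frac\epsilon{16},\qquad K=\Big\lceil\frac k\gamma\Big\rceil,\qquad \delta=\frac{q\gamma}{24kK},\qquad T=\Big\lceil\frac2\gamma\log n\Big\rceil,$$
$$\tilde q=\frac{1-\epsilon}2,\qquad \eta_t=\frac\epsilon{4t^2},\qquad D_t=\Big\lceil\frac{32}{\epsilon^2\eta_t^4}\log\frac{2^t}\delta\Big\rceil .$$
It does not need to know $\alpha_k$.

#### 5.2.1 Independent Copies of the Observations

Each round receives its own weak copy of the data. The strength $\eta_t$ of the final rounds does not depend on $n$, which keeps $\log n$ out of the error bound.

**Lemma 4.** *From $(X,Z)$ one can generate, in $C_\epsilon(m+kn)T$ expected arithmetic operations, the following variables. For every fixed $Y$ they are mutually independent.*

- *Labels $\tilde Z_v$ that follow the node noise model with $\tilde q$ in place of $q$.*
- *Signs $X^t_{uv}\in\{\pm1\}$ with mean $\eta_t\mathbf 1\{Y_u=Y_v\}$, for $uv\in E$ and $t\in[T]$.*
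- *Signs $Z^t_v(c)\in\{\pm1\}$ with mean $\eta_t\mathbf 1\{Y_v=c\}$, for $v\in V$, $c\in[k]$ and $t\in[T]$.*

*Moreover, conditionally on all these variables, each event $Z_v\ne Y_v$ has probability at most $4q$.*

#### 5.2.2 From Local Tests to a Global Labeling

A *test* in round $t$ is a triple $(v,c,N)$, where $c$ is a label and $N$ is a set of $D_t$ neighbors of $v$. It *accepts* if
$$\sum_{u\in N}X^t_{uv}\,Z^t_u(c)\ge\epsilon\eta_t^2D_t/4 .$$
For the analysis, call it *valid* if $Y_v=c$ and at least $\epsilon D_t/2$ nodes of $N$ have true label $c$.

**Algorithm 3 (Seed and Extend).** All free choices follow a fixed order.

1. Generate the variables of Lemma 4, and mark every node undecided.
2. For $t=T,\dots,1$, let $U$ be the set of undecided nodes, put $D=D_t$, and do the following.
   - *Seed.* Greedily build a spanning subgraph $H$ of $G_{\tilde Z}[U]$ that is edge-maximal subject to having maximum degree at most $D$. For each $v$ of degree $D$ in $H$, create the test $(v,\tilde Z_v,N_H(v))$.
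   - *Extend.* Go through the pairs $(v,c)\in U\times[k]$. A decided node becomes *full* once it has been used in $KD$ extension tests of this round. If $v$ has at least $D$ neighbors that are decided with label $c$ and not full, let $N$ consist of $D$ of them and create the test $(v,c,N)$.
   - *Decide.* Run all tests. Each node with an accepting test becomes decided, with the label of one such test.
3. Output the decided labels, and output $Z_v$ at each undecided node.

A false label is unlikely to be accepted, whatever mistakes were made earlier.

**Lemma 5.** *Condition on $\tilde Z$ and on all signs with index greater than $t$. In round $t$, each test with $c\ne Y_v$ accepts with probability at most $2^{-t}\delta$, and each valid test rejects with probability at most $2^{-t}\delta$.*

The main step is to show that many nodes receive valid tests. Let $W$ be the matrix of Lemma 1 for $G_Y$, and put
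$$\xi_v=\mathbf 1\{\tilde Z_v\ne Y_v\}-\tilde q,\qquad \Xi=\|W\xi\|_2^2 .$$
The $\xi_v$ are independent and centered, so Lemma 1 and (2) give $\mathbb E\,\Xi\le\alpha_k/4$.

**Lemma 6 (Progress Lemma).** *At the start of round $t$, let $U$ be the undecided set and let $B$ be the set of wrongly decided nodes. For every outcome of the noise, the number of nodes that receive a valid test in this round is at least*
$$\gamma|U|-\frac{D_t\alpha_k+\Xi}{4\gamma}-3K|B| .$$

### 5.3 A Bound for All Graphs

**Theorem 2 (Main Theorem).** *Let $k\ge3$, $0\le p\le\frac12-\epsilon$ and $0<q\le\frac12-\epsilon$.*

*(a) Every graph satisfies $R(G)\ge q\,\alpha_k/8$.*

*(b) For every graph and every $Y$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Hd}(\hat Y,Y)\le C_\epsilon\Big(1+\frac{\log k}{\log(1/p)}\Big)\alpha_k .$$

*(c) For every graph and every $Y$, Algorithm 3 uses at most $C_\epsilon(m+kn)\log n$ expected arithmetic operations and satisfies*
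$$\mathbb E\,\mathrm{Hd}(\hat Y,Y)\le C_\epsilon\, q\log(k/q)\,\alpha_k .$$

*(d) For $p>0$ there are arbitrarily large graphs with*
$$R(G)\ge c_0\,q\Big(1+\frac{\log(k/q)}{\log(1/p)}\Big)\alpha_k,$$
*where $c_0>0$ is an absolute constant.*

Part (a) is tight up to its constant on every $k$-colorable graph, since there $\alpha_k=n$. By (d), the factor multiplying $\alpha_k$ is optimal in (b) for constant $q$, and in (c) for constant $p$.

A graph of treewidth $w$ has $\alpha_k\ge n/(w+1)$. On graphs of bounded treewidth the minimax error is therefore $\Theta(qn)$, even when $p=0$.

For a direct counterexample to (1), take a path with $k=3$, $q=1/4$ and $p=n^{-1/2}$. Bound (1) promises error $\tilde O(\sqrt n)$ with high probability. By (a), every algorithm has expected error at least $n/32$ for some $Y$. The error never exceeds $n$, so it is at least $n/64$ with probability at least $1/64$. The same example contradicts the tree bound, Theorem 1, of Heidari et al.

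Since $\alpha(G)\le\alpha_k\le k\,\alpha(G)$, parts (a) and (c) also settle when recovery is possible.

**Corollary 1.** *Fix $k\ge3$ and $q\in(0,1/2)$. A family of graphs admits recovery if and only if $\alpha(G)=o(n)$. In that case Algorithm 3 has error $o(n)$ for every fixed $p<1/2$.*

**Proof Sketch.** For (a), we hide one bit at each node of several independent sets, in such a way that no edge observation depends on the bits. For (b), Lemmas 1 and 3 show that only $O(L\alpha_k)$ voting weight crosses between true classes.

For (c), there are two cases in each round. If $\tilde Z$ is correct on a clear majority of $U$, many edges of $H$ join two correctly observed nodes, and seeding succeeds. Otherwise the noise on $U$ is atypical. Averaging by $W$ almost removes the noise, so $U$ must have a large boundary in $G_Y$, and extension succeeds. The cap $KD$ limits the harm that one wrong decision can do.

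For (d), we use cliques whose classes are too small to outvote a wrong node observation.

## 6 CONCLUSION

With three or more labels, the worst-case Hamming error is governed by the largest $k$-colorable induced subgraph. For fixed $k$ and $q$, its order is attained in near-linear time on every graph. On bounded-degree graphs, rates that vanish with $p$ need an assumption on the labeling, and local connectivity of the classes is enough.

Two questions remain for growing $k$. Both ends of the range between (a) and (b) occur, but we do not determine where each individual graph falls. We also do not know whether the gain of $\log(1/p)$ in (b) is achievable in polynomial time.

## 7 ANALYSIS FOR BOUNDED-DEGREE GRAPHS

### 7.1 Proof of Lemma 2

Let $A=V_c$ and $B=V_{c'}$ with $c\ne c'$. Checking one edge at a time gives
$$\mathrm{cut}^+(A\setminus B)+\mathrm{cut}^+(B\setminus A)\le\mathrm{cut}^+(A)+\mathrm{cut}^+(B).$$
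Also $\varphi(Z_v,c)+\varphi(Z_v,c')\le0$ for every $v$. Hence
$$f_c(A\setminus B)+f_{c'}(B\setminus A)\le f_c(A)+f_{c'}(B).$$
Since $B$ minimizes $f_{c'}$, the set $A\setminus B$ minimizes $f_c$. As $A$ is a smallest minimizer, $A\cap B=\emptyset$. ∎

### 7.2 Proof of Theorem 1

**Part (a).** Let $c=Y_v$. By Lemma 2, an error at $v$ implies $v\notin V_c$. In that case let $S$ be the component of $v$ in $G_Y-V_c$.

Every edge of $\partial S$ ends in $V_c$, so adding $S$ to $V_c$ removes the good edges of $\partial S$ from the cut. Every other edge leaving $S$ joins different true labels, so it is counted by $\mathrm{cut}^+$ only if it is bad. Thus $0\le f_c(V_c\cup S)-f_c(V_c)\le\Gamma_S$, where
$$\Gamma_S=w_E\big(\#\{\text{bad edges leaving }S\text{ and not in }\partial S\}-\#\{\text{good edges in }\partial S\}\big)-w_V\sum_{u\in S}\varphi(Z_u,c).$$

Now fix a set $S\ni v$ that is connected in $G_Y$. By Markov's inequality and independence,
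$$\mathbb P(\Gamma_S\ge0)\le\mathbb E\,e^{\Gamma_S}\le(1+pe^{w_E})^{\Delta|S|}\,(p+e^{-w_E})^{|\partial S|}\,\big(qe^{w_V}+(1-q)e^{-w_V}\big)^{|S|}.$$
The choice of weights gives
$$(1+pe^{w_E})^\Delta\le e^{\epsilon^2/2},\qquad p+e^{-w_E}\le\frac{3\Delta p}{\epsilon^2},\qquad qe^{w_V}+(1-q)e^{-w_V}\le\sqrt{1-4\epsilon^2}\le e^{-2\epsilon^2}.$$
Put $x=e^{-\epsilon^2/2}$, so that $1-x\ge\epsilon^2/3$. Then
$$\mathbb P(\Gamma_S\ge0)\le\Big[(9\Delta p/\epsilon^4)^{|\partial S|}e^{-\epsilon^2|S|}\Big]\cdot x^{|S|}(1-x)^{|\partial S|}.$$

Keep each edge of $G_Y$ independently with probability $x$. The component of $v$ equals $S$ whenever a fixed spanning tree of $S$ is kept and all of $\partial S$ is deleted. These events are disjoint for different $S$, so
$$\sum_S x^{|S|-1}(1-x)^{|\partial S|}\le1.$$
A union bound over $S$ proves (a).

**Part (b).** Each set in (a) has $|\partial S|\ge\lambda$ or $|S|\ge s$. In the second case $e^{-\epsilon^2|S|}\le p^\lambda$. Since $p\le 9\Delta p/\epsilon^4\le1$, the maximum in (a) is at most $(9\Delta p/\epsilon^4)^\lambda$. Sum over $v$.

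**Part (c).** Let $h\ge\max(s,2\lambda)$. Take two copies of the graph on $[h]$ that joins $i$ and $j$ when $0<|i-j|\le\lambda$. This graph is $\lambda$-edge-connected. Label the copies 1 and 2. For each $i\le h-\lambda+1$, add a node adjacent to $i,\dots,i+\lambda-1$ in both copies, and give it an independent uniform label in $\{1,2\}$.

The maximum degree is at most $3\lambda$. Both classes are $\lambda$-edge-connected and have at least $s$ nodes, so $Y$ is always $(\lambda,s)$-cohesive.

Only its own observation and its $2\lambda$ edges carry information about the label of an added node. If exactly $\lambda$ of these edges are bad, the edge observations are equally likely under both labels. Also
$$\sum_z\min\big\{\mathbb P(Z_v=z\mid Y_v=1),\ \mathbb P(Z_v=z\mid Y_v=2)\big\}=\frac{kq}{k-1}\ge q.\tag{3}$$
The Bayes error at this node is therefore at least $\frac q2\binom{2\lambda}\lambda p^\lambda(1-p)^\lambda\ge qp^\lambda/2$. There are at least $h/2\ge n/6$ added nodes. ∎

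## 8 ANALYSIS FOR GENERAL GRAPHS

### 8.1 Proof of Lemma 1

Write $u\simeq v$ if $u=v$ or $uv\in E(H)$. Sums over $u\simeq v$ run over ordered pairs. The Motzkin–Straus theorem, applied to the complement of $H$, states that every nonnegative vector $x$ satisfies
$$\sum_{u\simeq v}x_ux_v\ge\Big(\sum_vx_v\Big)^2\Big/\alpha(H).$$

Let $W$ minimize $F=\sum_{u,v} W_{uv}^2$ among symmetric nonnegative matrices with unit row sums and the required support. The identity matrix is feasible. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. Writing $4y_v$ for the multiplier of row $v$, they give $W_{uv}=(y_u+y_v)_+$ for $u\simeq v$.

Put $s=\sum_v(y_v)_+$. Then
$$F=\sum_{u\simeq v}W_{uv}(y_u+y_v)=2\sum_vy_v\le2s .$$
On the other hand, $(y_u+y_v)_+^2\ge4(y_u)_+(y_v)_+$. Hence $F\ge4s^2/\alpha(H)\ge F^2/\alpha(H)$, and so $F\le\alpha(H)$. ∎

### 8.2 Proof of Lemma 3

If $p=0$, then $d(\sigma)=0$. Otherwise put $\theta=(4p(1-p))^{1/4}$ and $\ell=\log(1/\theta)$.

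A fixed labeling $\tau$ can be a minimizer only if at least half of the $d(\tau)$ edges on which it differs from $Y$ are bad. By the Chernoff bound, this has probability at most $\theta^{2d(\tau)}$. Let $g(\tau)\le d(\tau)$ count the edges of $G_Y$ whose endpoints get different labels under $\tau$. Jensen's inequality gives
$$e^{\ell\,\mathbb Ed(\sigma)}\le\mathbb E\,\theta^{-d(\sigma)}\le\sum_\tau\theta^{d(\tau)}\le\sum_\tau\theta^{g(\tau)}.\tag{4}$$

Partition $V$ into $I_0,I_1,\dots$ by repeatedly removing a maximal independent set of what remains of $G_Y$. Order the nodes layer by layer. By (2), $|I_i|\le\alpha_k$. By maximality, a node $v\in I_i$ has $b\ge i$ earlier neighbors in $G_Y$.

Fix the labels of the nodes before $v$, and let $b_c$ of these neighbors have label $c$. By convexity in $(b_1,\dots,b_k)$, summing over the label of $v$ contributes a factor
$$\sum_c\theta^{b-b_c}\le1+(k-1)\theta^b\le1+k\theta^i .$$
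Sum out the nodes from last to first, and put $j=\lceil(\log k)/\ell\rceil$. This gives
$$\log\sum_\tau\theta^{g(\tau)}\le\alpha_k\sum_{i\ge0}\log(1+k\theta^i)\le\alpha_k\Big(2j\log k+\frac1{1-\theta}\Big).$$
With (4) we obtain
$$\mathbb E\,d(\sigma)\le\alpha_k\Big(2j^2+\frac1{\ell(1-\theta)}\Big).$$
Finally, $4p(1-p)\le1-4\epsilon^2$ gives $\ell\ge\epsilon^2$, so the second term in parentheses is at most $C_\epsilon$. Also $\log(1/p)\le4\ell+\log4\le C_\epsilon\ell$, so $j\le C_\epsilon L$. ∎

### 8.3 Proof of Lemma 4

Each original observation $S$ can be described as follows. With probability $1-\kappa$ it equals its true value $y$, and otherwise it is *resampled* uniformly from its alphabet. Here $\kappa=2p$ for edges and $\kappa=qk/(k-1)$ for nodes. In both cases $\kappa\le1-2\epsilon$.

Let $P_y$ be the product law that the lemma prescribes for the variables attached to this edge or node. Let $\bar P$ be the average of $P_y$ over $y$. We verify below that
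$$\kappa\bar P(o)\le P_y(o)\qquad\text{for all }y\text{ and all outcomes }o.\tag{5}$$
Given (5), $Q_S=(P_S-\kappa\bar P)/(1-\kappa)$ is a probability distribution. We draw the output from $Q_S$, independently for each edge and node. The average of $Q_S$ over a uniform $S$ is $\bar P$. The output therefore has law $(1-\kappa)Q_y+\kappa\bar P=P_y$, as required. By Bayes' rule,
$$\mathbb P(S\text{ was resampled}\mid\text{output }o)=\kappa\bar P(o)/P_y(o).\tag{6}$$

To verify (5), put $\Pi_\pm=\prod_{t\le T}(1\pm\eta_t)$. Then $\Pi_-/\Pi_+\ge1-2\sum_t\eta_t\ge1-\epsilon$.

For an edge, every $P_y(o)$ lies between $2^{-T}\Pi_-$ and $2^{-T}\Pi_+$. So (5) follows from $2p\le1-\epsilon$.

For a node, write $o=(z,r^1,\dots,r^T)$ with $r^t\in\{\pm1\}^k$. Then
$$P_y(o)=\mathbb P(\tilde Z_v=z\mid Y_v=y)\cdot2^{-kT}\prod_t\big(1+\eta_tr^t(y)\big).$$
The first factor is at least $\tilde q/(k-1)$, and its average over $y$ is $1/k$. Hence
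$$\frac{\kappa\bar P(o)}{P_y(o)}\le\frac{q\,\Pi_+}{\tilde q\,\Pi_-}\le\frac{2q}{(1-\epsilon)^2}\le\min(1,4q).$$
This proves (5). The event $Z_v\ne Y_v$ requires resampling, and all other outputs are independent of the pair formed by $Z_v$ and its own output. So (6) gives the last claim of the lemma.

To sample from $Q_S$, draw $o$ from $P_S$, accept it with probability $1-\kappa\bar P(o)/P_S(o)$, and repeat until acceptance. Each trial succeeds with probability $1-\kappa\ge2\epsilon$. A trial costs $O(T)$ operations for an edge and $O(kT)$ for a node. ∎

### 8.4 Proof of Lemma 5

The conditioning fixes the tests of round $t$ and leaves the law of the signs with index $t$ unchanged. The summands of a test are independent signs with means $\eta_t^2\mathbf 1\{Y_u=Y_v=c\}$. Their sum has mean $0$ if $c\ne Y_v$, and mean at least $\epsilon\eta_t^2D_t/2$ if the test is valid.

Either failure thus requires a one-sided deviation of at least $\epsilon\eta_t^2D_t/4$. By Hoeffding's inequality, this has probability at most $\exp(-\epsilon^2\eta_t^4D_t/32)\le2^{-t}\delta$. ∎

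### 8.5 Proof of Lemma 6

Write $D=D_t$, and recall that $\epsilon/4=4\gamma$.

**Case 1: $\sum_{v\in U}\xi_v\le4\gamma|U|$.** Call $v$ *corrupted* if $\tilde Z_v\neq Y_v$. The number of corrupted nodes in $U$ is at most
$$(\tilde q+\epsilon/4)|U|=\tfrac12(1-\epsilon/2)|U|.$$

Let $U_0$ be the set of nodes of degree less than $D$ in $H$. By maximality, $H$ contains every edge of $G_{\tilde Z}[U_0]$. That graph therefore has maximum degree below $D$ and is $D$-colorable. By (2), $|U_0|\le D\alpha_k$.

Let $v\in U\setminus U_0$ be uncorrupted. Its uncorrupted neighbors in $H$ have true label $Y_v$. Its seed test is therefore valid unless more than $(1-\epsilon/2)D$ of its neighbors in $H$ are corrupted. Corrupted nodes have degree at most $D$ in $H$, so this happens for at most $|U|/2$ nodes $v$. The number of valid seed tests is thus at least
$$|U|-\tfrac12(1-\epsilon/2)|U|-\tfrac12|U|-D\alpha_k=4\gamma|U|-D\alpha_k,$$
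which is at least the claimed bound.

**Case 2: $\sum_{v\in U}\xi_v>4\gamma|U|$.** Write $W(S,S')=\sum_{v\in S,\,u\in S'}W_{vu}$. Since the rows of $W$ sum to one,
$$\sum_{v\in U}\xi_v-\sum_{v\in U}(W\xi)_v=\sum_{v\in U}\sum_{u\in V}W_{vu}(\xi_v-\xi_u)\le W(U,V\setminus U).$$
Here the terms with $u\in U$ cancel by symmetry, and $|\xi_v-\xi_u|\le1$. By Cauchy–Schwarz,
$$\sum_{v\in U}(W\xi)_v\le\sqrt{|U|\,\Xi}\le\gamma|U|+\frac\Xi{4\gamma}.$$
Hence $W(U,V\setminus U)\ge3\gamma|U|-\Xi/(4\gamma)$.

Let $F$ be the set of nodes that are full at the end of the Extend step. There are at most $k|U|$ extension tests, each using $D$ nodes, so $|F|\le k|U|/K\le\gamma|U|$. Put $A=V\setminus(U\cup F\cup B)$. The columns of $W$ sum to one, so
$$W(U,A)\ge2\gamma|U|-\frac\Xi{4\gamma}-|B| .$$

Let $U_1$ be the set of nodes of $U$ with at least $D$ neighbors in $A$ in the graph $G_Y$. The block of $W$ indexed by $(U\setminus U_1)\times A$ has at most $D|U|$ nonzero entries. By Cauchy–Schwarz, Lemma 1 and (2),
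$$W(U\setminus U_1,A)\le\sqrt{D|U|\alpha_k}\le\gamma|U|+\frac{D\alpha_k}{4\gamma}.$$
Since $W(U_1,A)\le|U_1|$, we conclude that
$$|U_1|\ge\gamma|U|-\frac{D\alpha_k+\Xi}{4\gamma}-|B| .$$

Each $v\in U_1$ has at least $D$ neighbors that are decided with label $Y_v$ and never become full. It therefore receives an extension test $(v,Y_v,N)$. This test is valid unless more than $D/2$ nodes of $N$ lie in $B$. The nodes of $B$ are used at most $KD|B|$ times in total, so at most $2K|B|$ of these tests are not valid. The lemma follows because $2K+1\le3K$. ∎

### 8.6 Proof of Theorem 2

**Part (a).** Properly $k$-color an induced subgraph on $\alpha_k$ nodes. Let $I_1,\dots,I_j$ be its $j=\lfloor(k-1)/2\rfloor$ largest color classes. Since $j\ge k/4$, they contain at least $\alpha_k/4$ nodes.

Give each node of $I_i$ an independent uniform label in $\{2i-1,2i\}$, and give all other nodes the label $k$. An edge is then monochromatic exactly when both endpoints lie outside $\bigcup_iI_i$. So $X$ is independent of the random labels, and only $Z_v$ carries information about $Y_v$. By the computation in (3), every estimator errs at each node of $\bigcup_iI_i$ with probability at least $q/2$. The worst-case error is at least the average error, which is at least $q\alpha_k/8$.

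**Part (b).** Let $W$ be the matrix used by Algorithm 2, and put $\omega_v=\sum_{u:\,Y_u\ne Y_v}W_{vu}$. A nonzero entry of $W$ between different true labels lies on one of the edges counted by $d(\sigma)$. By Cauchy–Schwarz, $\sum_v\omega_v\le\sqrt{2d(\sigma)\alpha_k}$. Jensen's inequality and Lemma 3 then give
$$\mathbb E\sum_v\omega_v\le C_\epsilon L\alpha_k.$$

Put $\zeta_u=\mathbf 1\{Z_u\ne Y_u\}-q$. The matrix $W$ is independent of $Z$, so $\mathbb E\|W\zeta\|_2^2\le q\alpha_k$.

The total weight of the votes at $v$ for labels other than $Y_v$ is at most $\omega_v+q+(W\zeta)_v$. An error at $v$ requires this weight to be at least $1/2$, and hence $\omega_v\ge\epsilon/2$ or $(W\zeta)_v\ge\epsilon/2$. Therefore
$$\mathbb E\,\mathrm{Hd}(\hat Y,Y)\le\frac2\epsilon\,\mathbb E\sum_v\omega_v+\frac4{\epsilon^2}\,\mathbb E\|W\zeta\|_2^2\le C_\epsilon L\alpha_k .$$

**Part (c).** Let $u_t$ be the expected number of undecided nodes at the start of round $t$, and let $u_0$ be the expected number at the end. Thus $u_T=n$. Let $b$ be the expected final number of wrongly decided nodes. Decisions are never revised, so $\mathbb E|B|\le b$ in every round.

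In each round, an undecided node has at most $k$ tests with a false label. By Lemma 5,
$$b\le k\delta\sum_{t=1}^T2^{-t}u_t .\tag{7}$$
A node with a valid test stays undecided with conditional probability at most $\delta\le\gamma/2$. Put $\mu=1-\gamma/2$. Lemma 6 and $\mathbb E\,\Xi\le\alpha_k/4$ give
$$u_{t-1}\le\mu u_t+D_t\alpha_k/\gamma+3Kb .$$
Unroll this recurrence and use $\mu^Tn\le1$. For $0\le t\le T$ we get $u_t\le\mu^{-t}\Phi$, where
$$\Phi=1+\frac{\alpha_k}\gamma\sum_{i\ge1}\mu^{i-1}D_i+\frac{6Kb}\gamma .$$

Since $2\mu\ge3/2$, inequality (7) gives $b\le2k\delta\Phi$. By the choice of $\delta$, the last term of $\Phi$ is then at most $q\Phi/2$. In particular $b\le q\Phi$, and
$$\Phi\le2+\frac{2\alpha_k}\gamma\sum_{i\ge1}\mu^{i-1}D_i\le C_\epsilon\,\alpha_k\log(k/q).$$
The last step uses $D_i\le C_\epsilon\, i^9\log(k/q)$ and the fact that $\mu<1$ depends only on $\epsilon$.

The final undecided set is a function of the variables of Lemma 4. By the last claim of that lemma, its nodes contribute at most $4qu_0\le4q\Phi$ expected errors. The total expected error is at most $b+4q\Phi\le5q\Phi$, as claimed.

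Each round builds and runs its tests in $O(m+kn)$ operations by scanning adjacency lists. Together with Lemma 4, this gives the running time.

**Part (d).** Put $r=(1-p)/p$ and
$$\Lambda=\frac{\log\big((k-1)(1-q)/q\big)}{4\log r}\ \ge\ \frac{\log(k/q)}{12\log(1/p)} .$$
The inequality uses $(k-1)(1-q)\ge k/3$ and $k/q\ge6$. If $\Lambda\le2$, the claim follows from (a).

Otherwise let $d=\lceil\Lambda\rceil-1$, so that $\Lambda/2\le d<\Lambda$. Let $G$ be any disjoint union of cliques of size $kd$. Then $\alpha_k=n/d$. Draw $Y$ uniformly from $[k]^V$.

Fix $v$ and reveal all other labels, which can only reduce the Bayes error at $v$. Call a label *light* if at most $2d$ neighbors of $v$ carry it. Since $v$ has fewer than $kd$ neighbors, at least $(k+1)/2$ labels are light. Hence $Y_v$ and $Z_v$ are distinct light labels with conditional probability at least $\frac12\cdot q\cdot\frac12$.

The posterior probability of a label $c$ is proportional to
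$$\mathbb P(Z_v\mid Y_v=c)\prod_{u:\,uv\in E,\ Y_u=c}r^{X_{uv}} .$$
On the event above, this is at least $(1-q)r^{-2d}$ for $c=Z_v$, and at most $qr^{2d}/(k-1)$ for the true label. Since $d<\Lambda$, the first quantity is strictly larger, and the Bayes rule errs. Thus
$$R(G)\ge\frac{qn}4=\frac{qd\,\alpha_k}4\ge\frac{q\Lambda\alpha_k}8,$$
which proves (d) because $\Lambda>2$. ∎
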